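\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Technical Report:\\
A Union-Bound Proof of Achievable Rates for the\\
Discrete Memoryless MAC with Correlated States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the inner bound of Philosof, Zamir and Erez for
the discrete memoryless multiple access channel in which each encoder knows
one of two correlated states non-causally. Each encoder chooses from a random
list whose expected size is bounded by a constant, so the error analysis can
afford a union bound over all of its possible choices. The only other
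probabilistic tools are the inequality $1-t\le e^{-t}$ and the weak law of
large numbers. No Markov lemma, soft-covering lemma or Poisson matching lemma
is needed.
\end{abstract}

\section{The Problem Setup}

A two-user multiple access channel (MAC) with states is specified by
\begin{equation}
P(s_1,s_2)\quad\text{and}\quad P(y|x_1,x_2,s_1,s_2).
\label{eq:model}
\end{equation}
The state pairs are i.i.d.\ over time and the channel is memoryless. All
alphabets are finite.\footnote{The proof also applies as written to countable
alphabets, provided that the auxiliary variables $U$ and $V$ have finite
entropy.} Bold letters denote sequences of length $n$, and logarithms are to
base $2$.

User $k\in\{1,2\}$ has a message $m_k$, uniform on $\{1,\ldots,M_k\}$, and
sees the whole sequence $\bs_k$ before transmitting. The messages are
independent of each other and of the states. A code consists of deterministic
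maps
\begin{align*}
\phi_k&:\{1,\ldots,M_k\}\times\mathcal{S}_k^n\to\mathcal{X}_k^n,
\qquad k=1,2,\\
\psi&:\mathcal{Y}^n\to\{1,\ldots,M_1\}\times\{1,\ldots,M_2\},
\end{align*}
and has average error probability
$P_e^{(n)}=\Pr\big(\psi(\by)\ne(m_1,m_2)\big)$.

A pair of nonnegative rates $(R_1,R_2)$ belongs to the \emph{capacity region}
if, for every $\eta>0$ and all large $n$, some code has $P_e^{(n)}\le\eta$ and
$\frac1n\log M_k\ge R_k-\eta$ for $k=1,2$. This region is closed by its
definition. It is convex by time sharing: when two codes are concatenated,
the values of $\log M_k$ add and the error probabilities at most add.

\section{Main Result}

The theorem below is due to Philosof, Zamir and Erez \cite{PZE}. It extends
the single-user coding theorem of Gel'fand and Pinsker \cite{GP}. The
contribution of this report is the proof, which is compared with earlier
methods at the end of the section.

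\begin{theorem}\label{thm:main}
The capacity region of \eqref{eq:model} contains the closed convex hull of
the set of nonnegative pairs $(R_1,R_2)$ that satisfy
\begin{equation}
\begin{aligned}
R_1&\le I(U;Y|V)-I(U;S_1|V),\\
R_2&\le I(V;Y|U)-I(V;S_2|U),\\
R_1+R_2&\le I(U,V;Y)-I(U,V;S_1,S_2)
\end{aligned}
\label{eq:region}
\end{equation}
for some joint distribution of the form
\begin{equation}
P(s_1,s_2)\,P(u,x_1|s_1)\,P(v,x_2|s_2)\,P(y|x_1,x_2,s_1,s_2).
\label{eq:law}
\end{equation}
\end{theorem}

Under \eqref{eq:law} we have the Markov chain
$U\leftrightarrow S_1\leftrightarrow S_2\leftrightarrow V$. It gives
$H(U|S_1,V)=H(U|S_1)$, $H(V|S_2,U)=H(V|S_2)$ and
$H(U,V|S_1,S_2)=H(U|S_1)+H(V|S_2)$. Hence \eqref{eq:region} is the same as
\begin{equation}
\begin{aligned}
R_1&\le H(U|S_1)-H(U|V,Y),\\
R_2&\le H(V|S_2)-H(V|U,Y),\\
R_1+R_2&\le H(U|S_1)+H(V|S_2)-H(U,V|Y).
\end{aligned}
\label{eq:entropy}
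\end{equation}

\begin{IEEEproof}
Since the capacity region is closed and convex, it suffices to treat one
distribution \eqref{eq:law} and one nonnegative pair satisfying
\eqref{eq:entropy}. On sequences, $P$ always denotes the $n$-fold product of
\eqref{eq:law}, or its marginals and conditionals. Conditional distributions
given null events are chosen arbitrarily. Probabilities in the random coding
experiment are written $\Pr$.

Fix constants $\epsilon,\lambda>0$, and put
\begin{gather*}
M_k=\big\lceil 2^{n(R_k-4\epsilon)}\big\rceil,\qquad
\alpha=2^{-n[H(U|S_1)-\epsilon]},\qquad
\beta=2^{-n[H(V|S_2)-\epsilon]},\\
N_1=2^{n[H(U|V,Y)+\epsilon]},\qquad
N_2=2^{n[H(V|U,Y)+\epsilon]},\qquad
N_3=2^{n[H(U,V|Y)+\epsilon]}.
\end{gather*}
Let $A$ be the set of triples with $P(\bu,\bv,\by)>0$ and
\[
P(\bu|\bv,\by)\ge 1/N_1,\qquad
P(\bv|\bu,\by)\ge 1/N_2,\qquad
P(\bu,\bv|\by)\ge 1/N_3 .
\]
Probabilities sum to one, so $A$ has at most $N_1$ triples with a given
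$(\bv,\by)$, at most $N_2$ with a given $(\bu,\by)$, and at most $N_3$ with a
given $\by$. Call $\bz=(\bs_1,\bs_2,\bu,\bv,\by)$ \emph{typical} if
\[
(\bu,\bv,\by)\in A,\qquad
\lambda P(\bu|\bs_1)\le\alpha,\qquad
\lambda P(\bv|\bs_2)\le\beta .
\]
Under $P$, the logarithm of each of these five conditional probabilities is
a sum of $n$ i.i.d.\ terms. As $\lambda$ is constant, the weak law of large
numbers gives
\[
\delta_n\triangleq\sum_{\bz\text{ not typical}}P(\bz)\longrightarrow0 .
\]

The code is as follows, where ``first'' refers to any fixed enumeration.
\begin{itemize}
\item \textit{Codebook generation}: Give every pair $(m_1,\bu)$ a label
$T_1(m_1,\bu)$, and every pair $(m_2,\bv)$ a label $T_2(m_2,\bv)$, each
uniform on $[0,1]$. For every $(\bu,\bs_1)$ draw an input
$\bx_1(\bu,\bs_1)$ from $P(\bx_1|\bu,\bs_1)$, and for every $(\bv,\bs_2)$ draw
$\bx_2(\bv,\bs_2)$ from $P(\bx_2|\bv,\bs_2)$. All labels and inputs are drawn
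independently. The codebooks are
\[
\cC_1=\{(m_1,\bu):T_1(m_1,\bu)<\alpha\},\qquad
\cC_2=\{(m_2,\bv):T_2(m_2,\bv)<\beta\}.
\]

\item \textit{Encoder of user 1}: Select the first $\bu\in\mathcal{U}^n$ with
\begin{equation}
T_1(m_1,\bu)<\lambda P(\bu|\bs_1),
\label{eq:test1}
\end{equation}
and send $\bx_1(\bu,\bs_1)$. If there is none, the encoder \emph{fails} and
sends a fixed word.

\item \textit{Encoder of user 2}: Select the first $\bv\in\mathcal{V}^n$ with
\begin{equation}
T_2(m_2,\bv)<\lambda P(\bv|\bs_2),
\label{eq:test2}
\end{equation}
and send $\bx_2(\bv,\bs_2)$. Failure is handled in the same way.

\item \textit{Decoder}: Find the first pair of entries $(m_1',\bu')\in\cC_1$
and $(m_2',\bv')\in\cC_2$ with $(\bu',\bv',\by)\in A$, and output
$(m_1',m_2')$. If there is none, output $(1,1)$.
\end{itemize}

\textit{Analysis of the error probability}: Fix the messages $(m_1,m_2)$.
For every $\bs_1$, encoder 1 fails with probability
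\begin{equation}
\prod_{\bu}\max\{0,\,1-\lambda P(\bu|\bs_1)\}
\le\prod_{\bu}e^{-\lambda P(\bu|\bs_1)}=e^{-\lambda},
\label{eq:fail}
\end{equation}
and the same bound holds for encoder 2.

For each \emph{fixed} tuple $\bz=(\bs_1,\bs_2,\bu,\bv,\by)$, define two events
that depend only on the labels:
\begin{itemize}
\item $G(\bz)$: the inequalities \eqref{eq:test1} and \eqref{eq:test2} hold.
\item $E(\bz)$: there are entries $(m_1',\bu')\in\cC_1\cup\{(m_1,\bu)\}$ and
$(m_2',\bv')\in\cC_2\cup\{(m_2,\bv)\}$ such that
$(m_1',m_2')\ne(m_1,m_2)$ and $(\bu',\bv',\by)\in A$.
\end{itemize}
The event $G(\bz)$ depends only on the two labels $T_1(m_1,\bu)$ and
$T_2(m_2,\bv)$. The event $E(\bz)$ depends only on the other labels, because
these two entries are added to the codebooks whatever their labels are. Thus
$G(\bz)$ and $E(\bz)$ are independent.

A pair of entries witnessing $E(\bz)$ uses the added entry $(m_2,\bv)$, in
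which case $m_1'\ne m_1$; or it uses the added entry $(m_1,\bu)$, in which
case $m_2'\ne m_2$; or it uses neither. A given pair of these three kinds is
present with probability at most $\alpha$, $\beta$ and $\alpha\beta$,
respectively. By the union bound,
\begin{align}
\Pr(E(\bz))
&\le(M_1-1)N_1\alpha+(M_2-1)N_2\beta+(M_1M_2-1)N_3\alpha\beta\nonumber\\
&\le2^{-2n\epsilon}+2^{-2n\epsilon}+3\cdot2^{-n\epsilon}
\le5\cdot2^{-n\epsilon}.
\label{eq:rival}
\end{align}
The second line follows from \eqref{eq:entropy}, since
$M_k-1\le2^{n(R_k-4\epsilon)}$ and, as $R_1,R_2\ge0$,
\[
M_1M_2-1=(M_1-1)(M_2-1)+(M_1-1)+(M_2-1)\le3\cdot2^{n(R_1+R_2-4\epsilon)}.
\]

Now condition on all the labels. The selected words are then functions of the
states, and the states $(\bs_1,\bs_2)$ can lead to $(\bu,\bv)$ only if
$G(\bz)$ holds. The input tables are independent of the labels and the states.
So the conditional probability that neither encoder fails, and that the
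states, selected words and output equal $\bz$, is at most
$W(\bz)\mathbf{1}_{G(\bz)}$, where
\[
W(\bz)\triangleq P(\bs_1,\bs_2)\sum_{\bx_1,\bx_2}
P(\bx_1|\bu,\bs_1)P(\bx_2|\bv,\bs_2)P(\by|\bx_1,\bx_2,\bs_1,\bs_2).
\]
The average of this bound over the labels satisfies, by \eqref{eq:law},
\begin{equation}
W(\bz)\Pr(G(\bz))\le W(\bz)\cdot\lambda P(\bu|\bs_1)\cdot\lambda P(\bv|\bs_2)
=\lambda^2P(\bz).
\label{eq:key}
\end{equation}

If the outcome $\bz$ is typical and $G(\bz)$ holds, then $(m_1,\bu)\in\cC_1$,
$(m_2,\bv)\in\cC_2$ and $(\bu,\bv,\by)\in A$. The decoder then finds a pair
of entries, and it can err only if $E(\bz)$ holds. Averaging over the labels,
\begin{align}
\Pr(\text{error})
&\le2e^{-\lambda}
+\sum_{\bz\text{ not typical}}W(\bz)\Pr(G(\bz))
+\sum_{\bz\text{ typical}}W(\bz)\Pr(G(\bz)\cap E(\bz))\nonumber\\
&\le2e^{-\lambda}+\lambda^2\big(\delta_n+5\cdot2^{-n\epsilon}\big),
\label{eq:final}
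\end{align}
where the first line uses \eqref{eq:fail}, and the second uses the
independence of $G(\bz)$ and $E(\bz)$ together with \eqref{eq:rival} and
\eqref{eq:key}.

This holds for every message pair. Hence some realization of the labels and
input tables gives a deterministic code whose $P_e^{(n)}$ is at most the right
side of \eqref{eq:final}. Given $\eta>0$, take $\epsilon=\eta/4$ and choose
$\lambda$ with $2e^{-\lambda}<\eta$. Then $\frac1n\log M_k\ge R_k-\eta$, and
$P_e^{(n)}\le\eta$ for all large $n$.
\end{IEEEproof}

\medskip
\textit{Relation to earlier proofs}: A proof by joint-typicality encoding,
such as that of \cite{PZE}, faces two difficulties. First, the two separately
selected words must be jointly typical, which calls for the Markov lemma
\cite[Ch.~12]{EK}. Second, selecting a word biases the other words in its
bin. Minero, Lim and Kim control this kind of dependence with a further lemma
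\cite[Lemma~1]{MLK}. Above, the first difficulty is settled by the single line
\eqref{eq:key}. The second does not arise, because the event that a word is
\emph{selected} is replaced by the larger event that it \emph{passes its
test}, which involves no other word.

Several general methods already avoid the Markov lemma, each by means of
another tool. The likelihood encoder \cite{SCP} uses the soft-covering lemma.
The method of output statistics \cite{OSRB} combines a uniformity theorem for
random bins with Slepian--Wolf decoding. The analysis closest to ours is that
of Yassaee, Aref and Gohari \cite{YAG}, who also fix the candidate words and
average over the rest of the codebook. Their encoders and decoders are
stochastic, and the resulting random normalizing sums are handled by a
multivariate Jensen inequality. The construction closest to ours is the
Poisson functional representation of Li and El Gamal \cite{LE}, as used by Li
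and Anantharam \cite{LA} and by Liu and Li \cite{LL}, whose network model
includes \eqref{eq:model}. In its discrete form, message--word pairs receive
exponential labels and the encoder minimizes the ratio of label to
probability. Joint decoding in \cite{LL} rests on the generalized Poisson
matching lemma and a refinement lemma built on it. The present proof has no
normalizing sum, no competition between labels to analyze, and no
approximation in total variation.

The idea of labeling message--word pairs is taken from \cite{LA,LL}. The test
\eqref{eq:test1} is the acceptance test of rejection sampling, which Braverman
and Rao \cite{BR}, among others, use with shared randomness. With one fixed
label per item, it is known in survey statistics as Poisson sampling with
permanent random numbers \cite{BEJ}. Bounding the law of a selected word by a
multiple of an ideal law is also familiar from the proof of the Markov lemma
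in \cite{EK}, where the multiple grows exponentially with $n$.

What is added here is the union bound over all words that pass a test with
constant $\lambda$. It costs only the factor $\lambda^2$, which the weak law
of large numbers absorbs. Because of this factor, \eqref{eq:final} is not
meant to compete with the finite-blocklength bounds of \cite{YAG,LA,LL}.

\section{Special Cases}

Three familiar regions follow from Theorem~\ref{thm:main}, all within the
discrete model of Section~I.

\begin{enumerate}
\item[I.] \emph{Single state}: If $S_1=S_2=S$, then \eqref{eq:law} becomes
$P(s)P(u,x_1|s)P(v,x_2|s)P(y|x_1,x_2,s)$, and the constraints are
\begin{align*}
R_1&\le I(U;Y|V)-I(U;S|V),\\
R_2&\le I(V;Y|U)-I(V;S|U),\\
R_1+R_2&\le I(U,V;Y)-I(U,V;S).
\end{align*}
This is the common-state region stated in \cite{PZE}.

\item[II.] \emph{Independent states}: If $P(s_1,s_2)=P(s_1)P(s_2)$, then
$(U,S_1)$ and $(V,S_2)$ are independent, and the constraints reduce to
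\begin{align*}
R_1&\le I(U;Y|V)-I(U;S_1),\\
R_2&\le I(V;Y|U)-I(V;S_2),\\
R_1+R_2&\le I(U,V;Y)-I(U;S_1)-I(V;S_2).
\end{align*}
This region is due to Jafar \cite{Jafar}.

\item[III.] \emph{Single user}: If $V$, $X_2$ and $S_2$ are constant, then
\eqref{eq:region} reads $R_2=0$ and $R_1\le I(U;Y)-I(U;S_1)$, the rate of
\cite{GP}. No nonnegative pair satisfies all three constraints strictly in
this case. Such degenerate regions need no separate argument: $R_2=0$ gives
$M_2=1$, and the second term in the union bound \eqref{eq:rival} vanishes.
\end{enumerate}

\end{document}
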